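\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Weyl Law for the Minimax Regret of Gaussian-Process Bandits on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

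\begin{abstract}
We prove that the minimax expected regret of Mat\'ern-$\nu$ kernel bandits has an exact leading constant, and that this constant is universal. For every $d\ge1$ and $\nu>0$ there is a number $C_{d,\nu}\in(0,\infty)$ such that, on every closed Riemannian $d$-manifold and every Euclidean box $\M$,
\[
R_T^*=\bigl(C_{d,\nu}+o(1)\bigr)\,(B\sigma_f)^{\frac{d}{2\nu+d}}\,
\bigl(\sigma^2\vol_g(\M)\bigr)^{\frac{\nu}{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}} .
\]
Here $B$ is the RKHS radius, $\sigma_f$ the spectral amplitude of the kernel and $\sigma^2$ the noise variance. Curvature and topology therefore have no effect at leading order. This replaces the volume-dependent lower bound of Dorn, Chen and Xie by an asymptotic equality, and shows that the factor $(\log T)^{\nu/(2\nu+d)}$ in their statement must be deleted. We bound $C_{d,\nu}$ explicitly from both sides. We also show that lifting the problem to a $|G|$-fold cover and discarding the symmetry costs a factor tending to exactly $|G|^{1/2}$. The proof converts any algorithm for one manifold, with a very long horizon, into an algorithm for another manifold with asymptotically no larger normalised regret.
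\end{abstract}

\section{Introduction}

In the frequentist Gaussian-process (GP) bandit problem \cite{srinivas}, an agent makes $T$ noisy evaluations of an unknown function in a ball of a reproducing-kernel Hilbert space (RKHS). It pays for the suboptimality of each point evaluated. For the Mat\'ern-$\nu$ kernel on $[0,1]^d$, the minimax regret is $T^{(\nu+d)/(2\nu+d)}$ up to logarithmic factors \cite{scarlett,salgia,camilleri}.

Directions, phases and rotations form arm spaces that are manifolds, and these carry intrinsic Mat\'ern kernels \cite{borovitskiy}. Dorn, Chen and Xie \cite{dorn} asked how the geometry enters the regret. Their main theorem states a lower bound proportional to
\begin{equation}\label{eq:dcx}
\vol_g(\M)^{\nu/(2\nu+d)}\,T^{(\nu+d)/(2\nu+d)}\,(\log T)^{\nu/(2\nu+d)} .
\end{equation}
The constant in that bound does not involve curvature. A lower bound, however, cannot decide whether the true regret does, and neither can bounds that match within a constant factor. Their first two open problems concern the logarithmic gap and the role of curvature. We address them in the following form.
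\begin{enumerate}
\item Does the minimax regret, suitably normalised, converge?
\item If so, does the limit depend on any feature of the manifold other than its dimension and volume?
\end{enumerate}

\subsection*{Contributions}

\paragraph*{(C1) Exact asymptotics (Theorem~\ref{thm:main})}
The limit exists, with no logarithm in the normalisation. It depends on the arm space only through its dimension and volume. This holds for all $\nu>0$, whereas \cite{dorn} assumes $\nu>d/2$.

\paragraph*{(C2) Explicit constants (Theorem~\ref{thm:constants})}
The universal constant lies between two explicit multiples of the best constant in Agmon's interpolation inequality.

\paragraph*{(C3) Quotient spaces (Corollary~\ref{cor:quotient})}
The minimax price of discarding a finite symmetry group $G$ tends to $|G|^{1/2}$, at every length scale.

\subsection*{Comparison with existing bounds}

Bump-function lower bounds on the cube are due to Scarlett, Bogunovic and Cevher \cite{scarlett} and to Cai and Scarlett \cite{cai}. The sharpest results we know are those of Ma and Scarlett \cite{ma}. On $[0,1]^d$ they determine the minimax regret within constant factors for $\nu<2$, and within $\sqrt{\log T}$ for $\nu\ge2$. To our knowledge, convergence of the normalised minimax expected regret has not been proved for any Mat\'ern kernel, even on an interval. Theorem~\ref{thm:main} is a bandit counterpart of Pinsker's exact asymptotics for estimation \cite{pinsker}, although we do not obtain the constant in closed form.

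Theorem~\ref{thm:main} contradicts the logarithmic factor in \eqref{eq:dcx}. The error is in Step~5 of the proof in \cite{dorn}. Pinsker's inequality is used there with the information from one round, while the law of the $t$-th arm depends on all earlier rounds. The power of the volume in \eqref{eq:dcx} is correct. Our proofs use no result of \cite{dorn}.

Several ingredients are borrowed. The rescaling, and the use of an extremal kernel, follow Donoho and Low \cite{donoho}. Local polynomial models for bandits appear in \cite{liu,dorn}, and our interpolation nodes are barycentric spanners \cite{awerbuch}. Hiding a real input at a random position among simulated ones is familiar from direct-sum arguments \cite{baryossef}. We analyse it by the second-moment method of \cite{ingster}. The explicit lower bound uses the change-of-measure method of \cite{garivier}. The explicit upper bound uses an inflated sample-mean index in the spirit of Bather \cite{bather}. The new element is the comparison between manifolds and horizons without any loss in the constant.

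\subsection*{Outline}

Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:geometry} contains three geometric lemmas. Section~\ref{sec:reduction} reduces the bandit problem to a game on Euclidean cells. Section~\ref{sec:main} proves that the limit exists and is universal, and Section~\ref{sec:constants} bounds it. Section~\ref{sec:discussion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Arm spaces and Mat\'ern kernels}

Throughout,
\[
s=\nu+\frac d2,\qquad q=\lceil s\rceil,\qquad
\alpha=\frac{\nu}{2\nu+d},\qquad \theta=1-2\alpha=\frac{d}{2\nu+d}.
\]
The arm space $\M$ lies in an ambient space $X$. Either $\M=X$ is a smooth compact Riemannian $d$-manifold without boundary, or $\M$ is a nondegenerate closed box in $X=\R^d$. The Mat\'ern kernel is the integral kernel of $\sigma_f^2(2\nu/\kappa^2-\Delta)^{-s}$, where $\Delta$ is the Laplace--Beltrami operator of $X$. This is the normalisation of \cite{dorn}. The RKHS is $H^s(X)$, with norm
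\[
\|f\|_{\Hil}=\sigma_f^{-1}\bigl\|(2\nu/\kappa^2-\Delta)^{s/2}f\bigr\|_{2}.
\]
For a box, the RKHS ball of the restricted kernel consists of the restrictions of the functions in the ball on $\R^d$.

\subsection{GP bandit problem}

In round $t$ the agent chooses $x_t\in\M$ and observes $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Algorithms may randomise, and they know $T$ and everything else except $f$. With $f^*=\max_\M f$, the minimax regret is
\[
R_T^*=R_T^*(\M,B)=\inf_\pi\ \sup_{\|f\|_\Hil\le B}\ \E^\pi\sum_{t=1}^T\bigl(f^*-f(x_t)\bigr).
\]
We compare it with
\[
S_T=(B\sigma_f)^{\theta}\bigl(\sigma^2\vol_g(\M)\bigr)^{\alpha}\,T^{1-\alpha}.
\]

\subsection{Rescaled units}

Given $\rho>0$, define $\eps$, $N$ and $\tau$ by
\[
\eps^{2\nu+d}=\frac{\rho^2\sigma^2\vol_g(\M)}{B^2\sigma_f^2T},\qquad
N=\eps^{-d}\vol_g(\M),\qquad \tau=\frac NT\asymp\eps^{2\nu}.
\]
Measure lengths in units of $\eps$ and rewards in units of $B\sigma_f\eps^\nu/\rho$. The arm space then has volume $N$ and the noise has variance $1/\tau$. In the new metric, the function class is
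\[
\|f\|_\eps:=\bigl\|(2\nu\eps^2/\kappa^2-\Delta)^{s/2}f\bigr\|_2\le\rho .
\]
Indeed, $\|f\|_\eps=\sigma_f\eps^\nu\|f\|_\Hil$ for every $f$. We say that a round takes \emph{time} $\tau$, so the total time is also $N$. The \emph{loss} is $\tau\sum_t(f^*-f(x_t))$ in the new units. Substitution gives
\begin{equation}\label{eq:units}
\text{minimax expected loss}=\rho^{\theta}N\,R_T^*/S_T .
\end{equation}
Put $|f|_s=\|(-\Delta)^{s/2}f\|_2$. By the spectral theorem, for every $\gamma>0$,
\begin{equation}\label{eq:norms}
|f|_s^2\le\|f\|_\eps^2\le(1+\gamma)|f|_s^2+C_\gamma\eps^{2s}\|f\|_2^2 .
\end{equation}
From Section~\ref{sec:geometry} on we use these units, with $\rho=1$ unless stated otherwise.

\subsection{Analytic tools}

``Polynomial'' always means of degree at most $q$. Besides Sobolev embedding, we use the following facts.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item On a Euclidean cube $P$ of side $r$, we have $\inf_p\|u-p\|_{L^\infty(P)}\le Cr^\nu[u]_{s,P}$. The infimum is over polynomials, and $[u]_{s,P}$ is the Sobolev--Slobodeckij seminorm of order $s$. This is the fractional Bramble--Hilbert lemma \cite{dupont}, combined with Sobolev embedding and scaling.
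\item For a nonzero polynomial $p$ on a cube $P$, the set $\{|p|\le t\sup_P|p|\}$ occupies a fraction at most $Ct^{1/q}$ of $P$. This is the Remez inequality \cite{brudnyi}.
\item Let $U$ be a ball of radius $1/4$, and let $\Delta$ belong to a metric that is sufficiently $C^{2q}$-close to the Euclidean one on the doubled ball $2U$. Then
$\|z\|_{H^{2q}(U)}\le C(\|\Delta^qz\|_{L^2(2U)}+\|z\|_{L^2(2U)})$. Also
$\|z\|_{H^{2q-1}(U)}\le\gamma\|z\|_{H^{2q}(U)}+C_\gamma\|z\|_{L^2(U)}$ for every $\gamma>0$ \cite{agmon}.
\end{enumerate}

\subsection{Notation conventions}

Constants $c,C>0$ may change between lines and depend on the fixed problem data. They never depend on $T$ or $f$. All $o(\cdot)$ terms refer to $T\to\infty$ and are uniform in $f$.

\section{Main Results}\label{sec:results}

\begin{assumption}\label{ass}
The arm space and kernel are as in Section~\ref{sec:prelim}, with $d\ge1$ and fixed $\nu,\kappa,\sigma_f,\sigma,B>0$.
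\end{assumption}

\subsection{Exact volume dependence}

\begin{theorem}[Weyl law for the minimax regret]\label{thm:main}
There is a constant $C_{d,\nu}\in(0,\infty)$, depending only on $d$ and $\nu$, such that under Assumption~\ref{ass}
\[
\lim_{T\to\infty}\frac{R_T^*}{T^{(\nu+d)/(2\nu+d)}}
=C_{d,\nu}\,(B\sigma_f)^{d/(2\nu+d)}\,\sigma^{2\nu/(2\nu+d)}\,\vol_g(\M)^{\nu/(2\nu+d)} .
\]
\end{theorem}

\subsection{Explicit constants}

Let $\phi(x)=(2\pi)^{-d}\int_{\R^d}e^{ix\cdot\xi}(1+|\xi|^{2s})^{-1}d\xi$, and let $\omega_d$ be the volume of the unit ball. Put
\[
\phi_0=\frac{\omega_d}{(2\pi)^d}\,\frac{\pi\theta}{\sin\pi\theta},\qquad
A_{d,\nu}=\Bigl(\frac{\phi_0}{\theta^{\theta}(1-\theta)^{1-\theta}}\Bigr)^{1/2}.
\]
The number $A_{d,\nu}$ is the best constant in $\|u\|_\infty\le A\|u\|_2^{1-\theta}|u|_s^\theta$ on $\R^d$, and $\phi$ is an extremal function \cite{ilyin}.

\begin{theorem}[Bounds on the universal constant]\label{thm:constants}
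We have $\|\phi\|_1<\infty$ and
\[
A_{d,\nu}\,\max_{z>0}\,(2z)^{\alpha}\,\frac{1-e^{-z}}{z}
\;\le\;C_{d,\nu}\;\le\;A_{d,\nu}\Bigl(\frac{2\|\phi\|_1}{\alpha}\Bigr)^{\alpha}.
\]
\end{theorem}

\subsection{Quotient spaces}

Let a finite group $G$ act freely by isometries on a closed manifold $\widetilde\M$, and let $\M=\widetilde\M/G$. Lifting commutes with $\Delta$ and multiplies $L^2$ norms by $|G|^{1/2}$. So the smallest centred RKHS ball on the cover that contains the lifted class has radius $|G|^{1/2}B$. Since $\theta/2+\alpha=1/2$, Theorem~\ref{thm:main} gives the following.

\begin{corollary}[Price of discarding a symmetry]\label{cor:quotient}
With the same $\nu,\kappa,\sigma_f,\sigma$ on both spaces,
\[
\frac{R_T^*(\widetilde\M,|G|^{1/2}B)}{R_T^*(\M,B)}\longrightarrow|G|^{1/2},
\qquad
\frac{R_T^*(\widetilde\M,B)}{R_T^*(\M,B)}\longrightarrow|G|^{\nu/(2\nu+d)} .
\]
\end{corollary}

In \cite{dorn} the factor $|G|^{1/2}$ is a ratio of two GP-UCB upper bounds. Here it is the limiting ratio of two minimax values. The corollary does not address their conjecture on extrinsic-kernel algorithms facing invariant rewards.

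\subsection{Numerical specialisations}

For $d=1$, the function $\phi$ is $\frac12e^{-|x|}$ when $\nu=1/2$, and $\frac12e^{-|x|/\sqrt2}\sin(|x|/\sqrt2+\pi/4)$ when $\nu=3/2$. The $L^1$ norms are $1$ and $1+\sqrt2e^{-3\pi/4}/(1-e^{-\pi})$. Theorem~\ref{thm:constants} gives these bounds, rounded outwards.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Examples & $d$ & $\nu$ & $C_{d,\nu}\ge$ & $C_{d,\nu}\le$\\
\midrule
circle, interval & 1 & $1/2$ & $0.78$ & $1.69$\\
circle, interval & 1 & $3/2$ & $0.64$ & $1.56$\\
$\mathbb S^2$, $\mathbb T^2$ & 2 & $5/2$ & $0.33$ & $0.76\,\|\phi\|_1^{5/14}$\\
$\mathrm{SO}(3)$, $\mathbb T^3$ & 3 & $5/2$ & $0.16$ & $0.37\,\|\phi\|_1^{5/16}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Geometric Lemmas}\label{sec:geometry}

\subsection{Packing by almost flat cubes}

An \emph{$\iota$-flat cube of side $w$} is a smooth embedding $\Phi$ of $(0,w)^d$ whose pulled-back metric satisfies $|\partial^a(g_{jk}-\delta_{jk})|\le\iota$ for $|a|\le2q$. We also use the word for the image of $\Phi$.

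\begin{lemma}[Packing]\label{lem:pack}
For small $\eps$ and $w\le\eps^{-1/2}$, the arm space contains disjoint $C\eps^{1/2}$-flat cubes of side $w$ that cover all but a volume $Cw\eps^{1/2}N$.
\end{lemma}

\begin{proof}
For a box, use a lattice. Otherwise put $R=\eps^{-1/2}$ and cover $\M$ by $O(NR^{-d})$ geodesic balls of radius $R$. Remove from each ball the preceding ones. In normal coordinates at its centre, keep the lattice cubes of side $w$ that lie in the remaining piece.

The metric coefficients at $y$ are those of the original metric at $\eps y$, so these cubes are $C\eps^{1/2}$-flat. Up to a null set, every uncovered point is within $Cw$ of one of the bounding spheres. Each sphere accounts for a volume at most $CwR^{d-1}$.
\end{proof}

\subsection{Local polynomial approximation}

Fix finitely many smooth charts of the original space, defined near $[0,1]^d$, whose images of $[0,1]^d$ have union $\M$. For a box take one affine chart. For $r\le1/\eps$, the \emph{$r$-patches} are the images of the closed dyadic cubes with side in $(\eps r/2,\eps r]$. In rescaled units they have diameter $O(r)$, volume $\asymp r^d$ and bounded overlap. For a patch $P$, let $e_P$ be the uniform distance on $P$ from $f$ to the polynomials in its chart.

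\begin{lemma}[Approximation and interpolation]\label{lem:poly}
Let $\|f\|_\eps\le1$. Then $\|f\|_\infty\le C\eps^{-\nu}$ and
\begin{equation}\label{eq:patch}
\sum_{r\text{-patches }P}e_P^2\le Cr^{2\nu}.
\end{equation}
There is also a constant $C_0$ with the following property. Every nonempty subset $E$ of a patch $P$ contains at most $C_0$ nodes such that, if data at the nodes are within $h$ of $f$, their polynomial interpolant is within $C_0(e_P+h)$ of $f$ on $E$.
\end{lemma}

\begin{proof}
In each original chart, $f$ has $H^s$ norm at most $C\eps^{-\nu}$. Sobolev embedding gives the first bound. To get \eqref{eq:patch}, square (T1) and sum, noting that the squared seminorm is superadditive over cubes with disjoint interiors.

Take a basis for the restrictions of polynomials to $E$. Choose nodes in $E$ for which the absolute value of the interpolation determinant is at least half its supremum. By Cramer's rule, the Lagrange functions are bounded by $2$ on $E$. Interpolation reproduces polynomials on $E$, which gives the last claim.
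\end{proof}

\subsection{Moving functions between manifolds}

Let $Q=(0,w)^d$ and $\varpi\ge1$. A \emph{$\varpi$-cutoff} is a smooth $\chi:Q\to[0,1]$, supported at distance at least $\varpi$ from $\partial Q$, with $|\partial^a\chi|\le C_a\varpi^{-|a|}$. The point of the next lemma is that its leading factor is close to one, also for fractional $s$.

\begin{lemma}[Cut and paste]\label{lem:paste}
For every $\gamma\in(0,1]$ there are $\iota_\gamma,C_\gamma>0$ such that the following holds. Let each of $X,X'$ be a closed manifold or a finite disjoint union of copies of $\R^d$. Let $(\Phi_i)$ and $(\Phi_i')$ be finite families of disjoint $\iota$-flat cubes of side $w$ in $X$ and $X'$ respectively. Let $\chi$ be a $\varpi$-cutoff, with $\iota\varpi^{2q}\le\iota_\gamma$. For $f\in H^s(X)$ and real numbers $b_i$, define
\[
\mathcal Tf=\sum_i\bigl(\chi\cdot(f\circ\Phi_i-b_i)\bigr)\circ(\Phi_i')^{-1},
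\]
with each term extended by zero. Then
\[
|\mathcal Tf|_s^2\le(1+\gamma)|f|_s^2+C_\gamma\varpi^{-2s}D,
\qquad D=\sum_i\|f\circ\Phi_i-b_i\|_{L^2(Q)}^2 .
\]
The constants do not depend on $w$ or on the number of cubes.
\end{lemma}

\begin{proof}
By homogeneity we may take $\varpi=1$ and $\iota\le\iota_\gamma$. It suffices to obtain the factor $1+2\gamma$.

Pull the two Laplacians $\Delta,\Delta'$ back to $Q$. The operator $z\mapsto(\Delta')^q(\chi z)-\chi\Delta^qz$ has coefficients supported in $\supp\chi$. Those of order $2q$ are $O(\iota)$, and the others are $O(1)$. Cover $\supp\chi$ by balls of radius $1/4$ whose doubles lie in $Q$ and have bounded overlap. Apply (T3) on each ball and sum the squares. Both volume densities are $1+O(\iota)$, so for small $\iota_\gamma$,
\[
\|(\Delta')^q(\chi z)\|^2_{L^2(Q,g')}\le(1+\gamma)\|\Delta^qz\|^2_{L^2(Q,g)}+C_\gamma\|z\|^2_{L^2(Q)} .
\]
Sum over the cubes, using that $\Delta$ annihilates constants. For $z\in H^{2q}(X)$ we get
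\begin{align*}
\|(\Delta')^q\mathcal Tz\|_2^2&\le(1+\gamma)\|\Delta^qz\|_2^2+C_\gamma\bigl(\|f-z\|_2^2+D\bigr),\\
\|\mathcal Tf-\mathcal Tz\|_2^2&\le(1+\gamma)\|f-z\|_2^2 .
\end{align*}

Now use the quadratic $K$-functional of interpolation theory,
\[
\mathcal K(r,f)=\min_z\bigl\{\|f-z\|_2^2+r^{4q}\|\Delta^qz\|_2^2\bigr\}
=\int\frac{r^{4q}\mu^{2q}}{1+r^{4q}\mu^{2q}}\,dm_f(\mu),
\]
where $m_f$ is the spectral measure of $f$ for $-\Delta$. Since $0<s<2q$, a change of variables gives
\[
\int_0^\infty\mathcal K(r,f)\,r^{-2s-1}dr=c_s|f|_s^2,
\]
with the same $c_s\in(0,\infty)$ on both spaces. Inserting the minimiser $z$ in the two inequalities above yields
\[
\mathcal K(r,\mathcal Tf)\le(1+\gamma+C_\gamma r^{4q})\,\mathcal K(r,f)+C_\gamma r^{4q}D .
\]
Use this bound when $C_\gamma r^{4q}\le\gamma$. For larger $r$, use $\mathcal K(r,\mathcal Tf)\le\|\mathcal Tf\|_2^2\le2D$. Integration against $r^{-2s-1}dr$ completes the proof.
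\end{proof}

\section{Reduction to a Cell Game}\label{sec:reduction}

We show that a pilot phase of loss $o(N)$ leaves only one difficulty: finding a few bumps among many cells on which $f$ is otherwise almost constant.

\subsection{Parameters and statement}

Put $L=\log N$, $H=L^3$, $\zeta=1/L$ and $p=2+d/\nu$. Choose the remaining parameters in the order listed, each between two fixed powers of $L$:
\begin{equation}\label{eq:par}
\begin{aligned}
r_1&:\ HL^2\zeta^{-2}r_1^{-d}\le1/L,&&\text{and put }K=Lr_1^{2\nu}\zeta^{-2};\\
\delta&:\ HL^2\zeta^{-p}\delta\le1/L;\\
w&:\ KH^2\delta^{-2s}w^{-2\nu}\le1/L,&& w\ge r_1,\quad\delta w\ge L;\\
\Lambda&:\ HL^2\zeta^{-p}w^d\le\Lambda/L;\\
\eta&:\ HK\Lambda^2\eta\le1/L;\\
\ell&:\ HL^2\eta^{-2}\ell^{-d}\le1/L,&&\ell/w\in\mathbb N;\\
r_2&:\ Hw^{d/2}r_2^{\min(\nu,1)/2}\le\eta/L,&& w/r_2\in\mathbb N .
\end{aligned}
\end{equation}
Any fixed product of powers of these parameters is $N^{o(1)}$.

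Let $Q=(0,w)^d$. Its \emph{core} is $(3\delta w,w-3\delta w)^d$. Fix a $\delta w$-cutoff $\chi$ that equals one on the core and is supported at distance at least $2\delta w$ from $\partial Q$. Divide $Q$ into cubes of side $r_2$, called \emph{sites}.

\begin{definition}[Cell game]\label{def:game}
There are $n$ cells, with known depths $\beta_i\ge0$. The hidden data are:
\begin{itemize}
\item a set $I\subseteq\{1,\dots,n\}$;
\item \emph{labels} $u_i\in H^s(\R^d)$, supported in $\supp\chi$, with $u_i=0$ for $i\notin I$;
\item \emph{drifts} $\bar v_i$, constant on each site and zero outside $Q$.
\end{itemize}
Each site of cell $i$ carries two Brownian paths, started at zero, with unit variance and drift equal to the value of $\bar v_i$ there. All paths are independent.

The player reads the paths forward, adaptively. The total length $t_i$ read in cell $i$ may not exceed $\Lambda$. Once $t_i\ge\Lambda/2$, the player may \emph{open} the cell and learn $u_i$. Put
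\[
h_i=\max u_i-\beta_i,\qquad h^*=\max\{0,h_1,\dots,h_n\},\qquad
\hat h=\max\bigl(\{0\}\cup\{h_i:i\text{ opened}\}\bigr).
\]
On stopping, the player pays
\begin{equation}\label{eq:loss}
\Loss=\sum_it_i(h^*+\beta_i)+\Bigl(N-\sum_it_i\Bigr)_+(h^*-\hat h).
\end{equation}
\end{definition}

An instance is \emph{admissible} if it satisfies the following conditions, with the constants and $o(1)$ terms produced by the proof below.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $nw^d\le(1+o(1))N$, and $\beta_i$, $\|u_i\|_\infty$ and $\|\bar v_i\|_\infty$ are at most $41H$.
\item $|I|\le K$ and $\sum_{i\in I}|u_i|_s^2\le1+o(1)$.
\item $\|\bar v_i-u_i\|_\infty$ is at most $3\eta$ for $i\in I$, and at most $C\zeta$ for all $i$. Moreover, $\sum_i\|\bar v_i-u_i\|_\infty^2\le C\eta^2N$.
\end{enumerate}

\begin{proposition}[Reduction]\label{prop:reduce}
Suppose that a strategy for the cell game has $\E\sum_it_i\le3N$ and $\E\Loss\le(c+o(1))N$, uniformly over admissible instances. Then $\limsup_TR_T^*/S_T\le c$.
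\end{proposition}

The proof occupies the rest of this section. Fix $f$ with $\|f\|_\eps\le1$, and write $\mathsf g=f^*-f$ for the gap. We describe a procedure with no limit on its duration. The bandit algorithm plays its first $T$ queries.

\subsection{Step 1: Measurements and surveys}

To \emph{measure} $f(x)$ to accuracy $h\le C\eps^{-\nu}$, query $x$ for $\lceil L^2/(h^2\tau)\rceil$ rounds and round the mean to a multiple of $h$. This takes time at most $CL^2h^{-2}$. The error exceeds $h$ with probability at most $2e^{-L^2/8}$. Rounding makes the outcomes countable, so choices based on them raise no measurability issue.

To \emph{survey} a set $E$ to accuracy $h$, take $r=ch^{1/\nu}$ with $c$ small. For each $r$-patch $P$ that meets $E$, measure the nodes of $E\cap P$ to accuracy $h/(2C_0)$ and interpolate. By Lemma~\ref{lem:poly}, correct measurements give an estimate $\hat f$ with $|\hat f-f|\le h$ on $E$. All queries lie in $E$, and the time used is at most
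\begin{equation}\label{eq:survey}
CL^2h^{-p}\,\vol\{x\in\M:\operatorname{dist}(x,E)\le Cr\}.
\end{equation}

Steps 2--4 define at most $N^C$ measurements, and the loss of any $T$ queries is at most $C\eps^{-\nu}N$. Hence the event that some measurement is incorrect contributes $o(1)$ to the expected loss. On that event, undefined choices are made arbitrarily. From now on we assume that all measurements are correct.

\subsection{Step 2: Coarse elimination}

Let $a_j=8^{j_*-j}H$ for $0\le j\le j_*$. Choose $j_*$ so that $a_0\asymp\eps^{-\nu}$ exceeds the bound on $\mathsf g$ from Lemma~\ref{lem:poly}. Start with $E_0=\M$. Survey $E_{j-1}$ to accuracy $a_j$, and let $E_j$ consist of its points with $\hat f\ge\sup\hat f-3a_j$. By induction,
\[
\{\mathsf g\le a_j\}\subseteq E_j\subseteq\{\mathsf g\le5a_j\}.
\]
By \eqref{eq:survey}, the loss is at most $CL^2N\sum_ja_j^{1-p}\le CL^2N/H=o(N)$. The last two sets, $E=E_{j_*}$ and $E'=E_{j_*-1}$, satisfy
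\begin{equation}\label{eq:sets}
\{\mathsf g\le H\}\subseteq E\subseteq\{\mathsf g\le5H\},\qquad
\{\mathsf g\le8H\}\subseteq E'\subseteq\{\mathsf g\le40H\}.
\end{equation}

\subsection{Step 3: Isolating the flat cells}

Apply Lemma~\ref{lem:pack} with side $\ell$, and call the cubes \emph{blocks}. A block is \emph{rough} if it contains a point with $\mathsf g\le5H$ and $f$ oscillates on it by more than $\eta$.

\begin{lemma}[Few blocks are rough]\label{lem:rough}
The rough blocks have total volume $O(N^{1-c})$ for some $c>0$.
\end{lemma}

\begin{proof}
Use $R$-patches with $R^{2\nu+d}=N^{1/2}$. Blocks that lie in no single patch are within $C\ell$ of a patch boundary, so their volume is at most $C(\ell/R)N$. By \eqref{eq:patch}, the patches with $e_P>\eta/4$ have volume at most $C\eta^{-2}N^{1/2}$.

Consider any other patch $P$ that contains a rough block. Take a polynomial $u$ with $|\mathsf g-u|\le\eta/4$ on $P$, and put $M=\sup_P|u|$. By equivalence of norms on polynomials, $u$ oscillates by at most $C(\ell/R)M$ on any block in $P$. On a rough block it oscillates by at least $\eta/2$. Therefore $M\ge c\eta R/\ell$. Throughout every rough block in $P$ we then have
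\[
|u|\le6H+C(\ell/R)M\le C\frac{H\ell}{\eta R}\,M .
\]
By (T2), these blocks fill a fraction at most $C(H\ell/(\eta R))^{1/q}$ of $P$. All three contributions are $O(N^{1-c})$.
\end{proof}

Test each block contained in $E'$ as follows. Measure its centre to accuracy $\eta$, obtaining a level $b$. For each $r_1$-patch that meets the block, measure the nodes of the intersection to accuracy $\zeta$. \emph{Accept} the block if all these values are within $2\zeta$ of $b$. The total loss is at most
\[
CHL^2N\bigl(\eta^{-2}\ell^{-d}+\zeta^{-2}r_1^{-d}\bigr)=o(N).
\]
By \eqref{eq:sets} and $2\eta\le\zeta$, every block that meets $E$ is accepted or rough.

Divide all blocks into cubes of side $w$. Those in accepted blocks are the cells $\Phi_1,\dots,\Phi_n$. Let $b_i$ be the level of the block containing cell $i$. On that cell, $|f-b_i|\le40H+\eta$. Lemma~\ref{lem:poly}, applied to the constant data $b_i$, also gives $|f-b_i|\le C_0(e_P+3\zeta)$ on the part of the cell in an $r_1$-patch $P$. At most $Cr_1^{2\nu}\zeta^{-2}$ patches have $e_P>\zeta$, and each meets $O(1)$ cells. Thus
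\begin{equation}\label{eq:few}
\#\Bigl\{i:\sup_{\text{cell }i}|f-b_i|>4C_0\zeta\Bigr\}\le K .
\end{equation}

Let $E_*$ be $E$ with the cores of all cells removed, and survey $E_*$ to accuracy $\zeta$. A point within distance $O(1)$ of $E_*$ is outside all blocks, or in a rough block, or within coordinate distance $4\delta w$ of the boundary of a cube of side $w$. Such points have volume at most $C\delta N$. The loss of this survey is therefore at most $CHL^2\zeta^{-p}\delta N=o(N)$.

Let $m$ be the largest of $\sup_{E_*}\hat f$ and the $b_i$, and put $\beta_i=m-b_i$. Then $m\le f^*+\zeta$, so $0\le\beta_i\le41H$. The agent knows an arm $x_0$ with $f(x_0)\ge m-2\zeta$.

\subsection{Step 4: Drifts and labels}

Put $v_i=\chi\cdot(f\circ\Phi_i-b_i)$, extended by zero to $\R^d$. For any set $I'$ of at most $K$ cells, Lemma~\ref{lem:paste} and \eqref{eq:par} give, for each fixed $\gamma$ and all large $T$,
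\begin{equation}\label{eq:energy}
\sum_{i\in I'}|v_i|_s^2\le1+\gamma+C_\gamma(\delta w)^{-2s}KH^2w^d\le1+\gamma+C_\gamma/L .
\end{equation}
In particular, $\|v_i\|_{H^s}\le CHw^{d/2}$. Let $\bar v_i$ equal, on each site, the value of $v_i$ at the centre of that site. The embedding of $H^s$ in the H\"older space of exponent $\min(\nu,1)/2$ and the choice of $r_2$ give $\|\bar v_i-v_i\|_\infty\le\eta$.

The label of cell $i$ is defined by the following procedure, which uses its own independent noise sequence. It is defined for every cell, but it is executed only if the cell is opened.
\begin{enumerate}[label=(\alph*)]
\item Survey the cell to accuracy $\zeta$. If the estimate stays within $(4C_0+1)\zeta$ of $b_i$, set $u_i=0$.
\item Otherwise put $i$ in $I$ and survey the cell to accuracy $\eta$, obtaining $\hat f$. Let $u_i$ minimise $|u|_s$ over the $u\in H^s(\R^d)$ supported in $\supp\chi$ that satisfy $|u-\chi\cdot(\hat f\circ\Phi_i-b_i)|\le\eta$.
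\end{enumerate}
The feasible set in (b) is closed and convex, and it contains $v_i$. On functions with fixed compact support, $|\cdot|_s$ is an equivalent Hilbert norm. So the minimiser exists, $|u_i|_s\le|v_i|_s$, and $\|u_i-v_i\|_\infty\le2\eta$.

The instance is admissible. Condition (A1) follows from the disjointness of the cells and the bounds in Step~3. Condition (A2) follows from \eqref{eq:few} and \eqref{eq:energy}. For $i\notin I$ we have $|f-b_i|\le C\zeta$ on the cell, so the individual bounds in (A3) hold. If, in addition, the block is not rough, then $\|\bar v_i\|_\infty\le2\eta$. By Lemma~\ref{lem:rough}, the sum in (A3) is at most $9\eta^2n+O(N^{1-c})\le C\eta^2N$.

\subsection{Step 5: Playing the game}

Condition on the outcomes of Steps 2--4. If $y$ is the centre of a site and $Y$ is a fresh observation at $\Phi_i(y)$, then
\[
\tau\chi(y)(Y-b_i)+\mathcal N\bigl(0,\tau(1-\chi(y)^2)\bigr)\sim\mathcal N(\tau v_i(y),\tau),
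\]
where the agent generates the second term. Joining these increments by independent Brownian bridges produces the paths of Definition~\ref{def:game}. The agent generates them as needed and runs the given strategy. It wastes time at most $\tau$ per path, which costs $O(\tau HNr_2^{-d})=o(N)$.

We claim that
\begin{equation}\label{eq:top}
f^*\le m+h^*+C\zeta .
\end{equation}
A maximiser of $f$ lies in $E$. If it lies in $E_*$, then $m\ge f^*-\zeta$. Otherwise it lies in the core of a cell $i$, and $f^*\le b_i+\max v_i\le m+h_i+C\zeta$.

When the strategy stops, the agent commits to one arm. If $\hat h\le2\eta$, it takes $x_0$. Otherwise it takes $\Phi_i(y)$, where $i$ is an opened cell with $h_i=\hat h$ and $y$ maximises $u_i$. In that case $v_i(y)\ge\hat h+\beta_i-2\eta>0$, so $f(\Phi_i(y))-b_i\ge v_i(y)$. In both cases \eqref{eq:top} shows that the chosen arm has gap at most $h^*-\hat h+C\zeta$. Within the horizon, it is played for time at most $(N-\sum_it_i)_+$.

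Reading a cell $i\notin I$ costs at most $t_i(h^*+\beta_i+C\zeta)$. Part (a) of opening a cell costs at most $CHL^2\zeta^{-p}w^d\le C\Lambda/L\le Ct_i/L$. All reading of cells in $I$ and all executions of part (b) together cost $N^{o(1)}$. Gaps are nonnegative, so truncation at the horizon cannot increase these costs. The total loss is thus at most
\[
\Loss+o(1)\Bigl(N+\sum_it_i\Bigr).
\]
Taking expectations and using \eqref{eq:units} proves Proposition~\ref{prop:reduce}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\begin{proposition}[Comparison]\label{prop:compare}
Consider two problems that satisfy Assumption~\ref{ass} with the same $d$ and $\nu$. Mark the second by primes. Then
\[
\limsup_{T\to\infty}\frac{R_T^*}{S_T}\le c':=\liminf_{T'\to\infty}\frac{R'^{\,*}_{T'}}{S'_{T'}} .
\]
\end{proposition}

Taking the two problems equal shows that $R_T^*/S_T$ converges in $[0,\infty]$. Applying the proposition in both directions shows that the limit $C_{d,\nu}$ depends only on $d$ and $\nu$. Section~\ref{sec:constants} proves that it is positive and finite, which completes Theorem~\ref{thm:main}.

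To prove the proposition, assume $c'<\infty$ and fix $\gamma\in(0,1/4)$ and $\rho>1$. We build a strategy for the cell game of the first problem. We may assume $n\ge1$, since otherwise $\Loss=0$.

Rescale the second problem with radius $\rho$. By \eqref{eq:units}, there are arbitrarily large $T'$ for which some algorithm $\pi'$ has expected loss at most
\begin{equation}\label{eq:virtual}
\rho^\theta(c'+\gamma)N'\qquad\text{on every $F$ with }\|F\|_{\eps'}\le\rho .
\end{equation}
The order of choices matters. First $T$ is large. Then $T'$ is chosen sufficiently large in terms of $T$ and the known data $n,\beta_i$.

\subsection{Step 1: A virtual reward on the second manifold}

On the second space, before rescaling, choose smooth functions $0\le\varphi_i\le1$, for $i\le n$, with disjoint compact supports in the interior of $\M'$. Require that $\varphi_i=1$ on an open set of volume greater than $(1-\gamma)\vol(\M')/n$, and that some arm lies outside all the supports. They exist by inner regularity, applied to a partition into $n$ sets of equal volume.

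Apply Lemma~\ref{lem:pack} to $\M'$ with side $w$. For large $T'$, each set $\{\varphi_i=1\}$ contains at least $(1-\gamma)N'/(nw^d)$ of the cubes. By (A1) we can select
\[
k=\lceil(1-2\gamma)N'/N\rceil
\]
of them, denoted $\Phi'_{i1},\dots,\Phi'_{ik}$ and called \emph{slots}. For large $T'$,
\begin{equation}\label{eq:k}
N\le N'/k\le N/(1-2\gamma).
\end{equation}

Draw $J_1,\dots,J_n$ independently and uniformly from $\{1,\dots,k\}$. Slot $(i,J_i)$ is the \emph{real} slot of cell $i$. Define
\[
F=-\sum_{i=1}^n\beta_i\varphi_i+\sum_{i\in I}u_i\circ(\Phi'_{iJ_i})^{-1}.
\]
Then $\max_{\M'}F=h^*$, and $F$ depends on $J$ only through $J_I=(J_i)_{i\in I}$.

We check that $\|F\|_{\eps'}\le\rho$. The first sum does not depend on $T'$, so its norm is a constant times $(\eps')^\nu$ and tends to zero as $T'\to\infty$. For the second sum, apply Lemma~\ref{lem:paste} from $|I|$ copies of $\R^d$, with $b_i=0$ and a $\delta w$-cutoff equal to one on $\supp\chi$. By (A1), (A2) and the calculation in \eqref{eq:energy}, its seminorm $|\cdot|_s$ is at most $\sqrt\rho$ once $T$, and then $T'$, are large. Its squared $L^2$ norm is at most $CKH^2w^d$, which does not depend on $T'$. Now \eqref{eq:norms} gives the claim, uniformly over $J$ and admissible labels.

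\subsection{Step 2: The simulation}

The player runs $\pi'$ for $T'$ virtual rounds and then stops. A query is \emph{early} if it is among the first $\lfloor\Lambda/\tau'\rfloor$ queries in its slot.

An early query at $\Phi'_{iJ_i}(y)$ is answered from the game. The player reads a further length $\tau'$ of the first path at the site of $y$ in cell $i$. It returns the increment divided by $\tau'$, minus $\beta_i$. The answer has conditional law $\mathcal N(\bar v_i(y)-\beta_i,1/\tau')$. When a real slot has used its full allowance of early queries, the player opens the cell.

Every other query $x$ is answered by an artificial $\mathcal N(F(x),1/\tau')$ variable. This is possible because $F$ is known outside the real slots, and is known in a real slot once the cell is open.

Fix an admissible instance. Let $\PP$ be the joint law of $J$ and the transcript of $\pi'$ in this simulation. Let $\QQ$ be their joint law when \emph{every} answer is $\mathcal N(F(x),1/\tau')$. Let $t_{ij}$ be $\tau'$ times the number of early queries in slot $(i,j)$. Then $t_i=t_{iJ_i}$. Put
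\[
\bar t_i=\frac1k\sum_{j=1}^kt_{ij},\qquad \Xi=(\text{transcript},J_I).
\]
Let $\bar\Loss$ be \eqref{eq:loss} with $\bar t_i$ in place of $t_i$ and the same $\hat h$. Cells outside $I$ do not affect $\hat h$, so $\bar\Loss$ is a function of $\Xi$. Also $\sum_i\bar t_i\le N'/k\le2N$, so $0\le\bar\Loss\le CHN$.

\subsection{Step 3: The real slots receive their share of the time}

The chain rule and (A3) give
\[
\KL(\PP\|\QQ)\le\frac\Lambda2\sum_i\|\bar v_i-u_i\|_\infty^2\le C\Lambda\eta^2N .
\]
For deterministic weights $|a_i|\le1$, let $Y=\sum_{i\notin I}a_i(t_i-\bar t_i)$. Under $\QQ$, the indices $J_i$ with $i\notin I$ are independent of $\Xi$. Given $\Xi$, the variable $Y$ is therefore a sum of at most $N$ independent centred terms, each with range at most $\Lambda$. The variational formula for relative entropy and Hoeffding's lemma give, for $z>0$,
\[
z\,\E_\PP|Y|\le\KL(\PP\|\QQ)+\log\E_\QQ e^{z|Y|}\le C\Lambda\eta^2N+\log2+z^2\Lambda^2N/8 .
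\]
Taking $z=\eta/\sqrt\Lambda$ gives $\E_\PP|Y|\le C\Lambda^{3/2}\eta N=o(N/H)$. The cells in $I$ change the sum by at most $K\Lambda$.

Apply this once with $a_i=1$ and once with $a_i=(h^*+\beta_i)/(82H)$. We obtain
\begin{equation}\label{eq:share}
\E_\PP\sum_it_i\le3N,\qquad \E_\PP|\Loss-\bar\Loss|=o(N).
\end{equation}

\subsection{Step 4: The simulation is almost exact in law}

The divergence in Step~3 need not be small. We show that the laws of $\Xi$ are nevertheless close, because the real slots of the cells outside $I$ are hidden.

Let $\widetilde\PP$ be the intermediate law in which cells in $I$ are answered as under $\QQ$, and the others as under $\PP$. By (A3) and Pinsker's inequality,
\[
\|\PP-\widetilde\PP\|_{\rm TV}\le C\eta\sqrt{K\Lambda}=o(1/H).
\]

Fix $J_I$. For an assignment $\mathbf j=(j_i)_{i\notin I}$, let $\mu_t^{\mathbf j}$ be the predictable shift in the mean of answer $t$ between $\QQ$ and $\widetilde\PP$. It equals $\bar v_i(y)$ at an early query $\Phi'_{ij_i}(y)$ with $i\notin I$, and zero otherwise. Let $D_{\mathbf j}$ be the corresponding likelihood ratio of the transcript. The density $D$ of $\Xi$ under $\widetilde\PP$ relative to $\QQ$ is the average of $D_{\mathbf j}$ over $\mathbf j$.

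The product $D_{\mathbf j}D_{\mathbf j'}$ equals the likelihood ratio for the shift $\mu^{\mathbf j}+\mu^{\mathbf j'}$, multiplied by $\exp(\tau'\sum_t\mu_t^{\mathbf j}\mu_t^{\mathbf j'})$. The slots are disjoint, and $\|\bar v_i\|_\infty\le1$ for $i\notin I$. Hence
\[
\E_\QQ[D_{\mathbf j}D_{\mathbf j'}]\le\exp\bigl(\Lambda\,\#\{i\notin I:j_i=j_i'\}\bigr),
\qquad\text{so}\qquad
\E_\QQ D^2\le(1+e^\Lambda/k)^n .
\]
The right side tends to one as $T'\to\infty$, because $n$ and $\Lambda$ are already fixed. Choose $T'$ so that it is at most $1+N^{-2}$. Then $\E_\QQ|D-1|\le1/N$. The laws of $\Xi$ under $\PP$ and $\QQ$ are thus $o(1/H)$ apart in total variation, and
\begin{equation}\label{eq:tv}
\E_\PP\bar\Loss\le\E_\QQ\bar\Loss+o(N).
\end{equation}

\subsection{Step 5: Putting it together}

Let $\Loss'=\tau'\sum_t(h^*-F(x_t))$ be the loss of $\pi'$. An early query in slot $(i,j)$ has gap $h^*+\beta_i$, unless $i\in I$ and $j=J_i$. These exceptions take time at most $K\Lambda$.

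Every query that is not early has $F(x_t)\le\hat h$. Indeed, $F\le0$ outside the real slots, and such a query in a real slot occurs only after the cell is opened. Therefore, for every transcript,
\[
\Loss'\ge k\sum_i\bar t_i(h^*+\beta_i)+\Bigl(N'-k\sum_i\bar t_i\Bigr)(h^*-\hat h)-CHK\Lambda
\ \ge\ k\bar\Loss-CHK\Lambda .
\]
The last inequality uses $N'\ge kN$ and $N'\ge k\sum_i\bar t_i$.

Under $\QQ$, given $J$, the algorithm $\pi'$ faces the fixed function $F$. So \eqref{eq:virtual} bounds $\E_\QQ\Loss'$. Together with \eqref{eq:k}, \eqref{eq:share} and \eqref{eq:tv}, this gives
\[
\E_\PP\Loss\le\Bigl(\frac{\rho^\theta(c'+\gamma)}{1-2\gamma}+o(1)\Bigr)N
\]
uniformly over admissible instances. Apply Proposition~\ref{prop:reduce}, and then let $\gamma\downarrow0$ and $\rho\downarrow1$. This proves Proposition~\ref{prop:compare}. \qed

\section{Explicit Constants: Proof of Theorem~\ref{thm:constants}}\label{sec:constants}

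\subsection{The extremal profile}

Polar coordinates, Plancherel's theorem and the beta integral give
\begin{equation}\label{eq:phi}
\|\phi\|_\infty=\phi(0)=\phi_0,\qquad\|\phi\|_2^2=(1-\theta)\phi_0,\qquad|\phi|_s^2=\theta\phi_0 .
\end{equation}
Since $2s>d$, the function $\hat\phi=(1+|\xi|^{2s})^{-1}$ has square-integrable derivatives up to order $\lfloor d/2\rfloor+1$. By Cauchy--Schwarz, $\lambda:=\|\phi\|_1<\infty$.

Put $\phi_r=r^{-d}\phi(\cdot/r)$. We have $1-\hat\phi=|\xi|^{2s}\hat\phi$, so Cauchy--Schwarz in frequency gives
\begin{equation}\label{eq:bias}
\|u-\phi_r*u\|_\infty\le r^\nu\sqrt{\theta\phi_0}\;|u|_s .
\end{equation}

\subsection{Lower bound}

By Proposition~\ref{prop:compare} we may work on a box. Fix $u\in H^s(\R^d)$ with $|u|_s<1$ and $u(0)>0$, and put $z=\|u\|_2^2/2$. By \eqref{eq:norms}, all translates of $u$ lie in the function class for large $T$.

Draw $y$ uniformly from the rescaled box. Fix an algorithm and a round $t$. Let $\PP_1$ be the law of $y$ and the history up to the choice of $x_t$, when the reward is $u(\cdot-y)$. Let $\PP_0$ be this law when the reward is zero. Under $\PP_0$ the history is independent of $y$. So for $0<\gamma<u(0)$ and the event $\mathcal A=\{u(x_t-y)\le\gamma\}$,
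\[
\KL(\PP_0\|\PP_1)\le\frac{(t-1)\tau\|u\|_2^2}{2N}=\frac{z(t-1)}T,
\qquad
\PP_0(\mathcal A)\ge1-\frac{\|u\|_2^2}{\gamma^2N}.
\]
By data processing, the divergence is at least $\PP_0(\mathcal A)\log(1/\PP_1(\mathcal A))$ minus the binary entropy of $\PP_0(\mathcal A)$. Hence $\PP_1(\mathcal A)\ge e^{-z(t-1)/T}-o(1)$, uniformly in $t$ and in the algorithm. On $\mathcal A$ the gap is at least $u(0)-\gamma$. Sum over $t$, use \eqref{eq:units}, and let $\gamma\downarrow0$:
\[
C_{d,\nu}\ge u(0)\,\frac{1-e^{-z}}z .
\]
By continuity, this also holds when $|u|_s=1$.

Take $u=r^\nu\phi(\cdot/r)/\sqrt{\theta\phi_0}$. By \eqref{eq:phi}, we have $|u|_s=1$, $2z=r^{2\nu+d}(1-\theta)/\theta$ and $u(0)=A_{d,\nu}(2z)^\alpha$. Varying $r$ gives the lower bound.

\subsection{Upper bound}

We give a strategy for the cell game. Fix constants $a,r>0$. For the two paths $W^+,W^-$ at a site of cell $i$, put
\[
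Y^\pm(t)=ar_2^d\pm\lambda W^\pm(t)-\beta_it .
\]
A level $z$ starts at a multiple of $\zeta$ above $41H$ and decreases in steps of $\zeta$. At each level the player does the following.
\begin{enumerate}
\item If $z$ is at most the current value of $\hat h$, stop.
\item Otherwise take the paths of the unopened cells in turn, and continue reading each until $Y^\pm(t)=zt$. If $t_i$ reaches $\Lambda$, open cell $i$ and read it no further. If $\sum_it_i$ reaches $N$, stop.
\end{enumerate}
Let $Z\ge0$ be the level at stopping. Either $\sum_it_i=N$ or $Z\le\hat h$. In both cases,
\begin{equation}\label{eq:split}
\Loss\le N(h^*-Z)+\sum_it_i(Z+\beta_i).
\end{equation}

\emph{The second term.} Each $Y^\pm$ is continuous and starts above zero, and the levels decrease. So every path satisfies $Y^\pm(t)\ge Zt$ at its final reading length $t$. Equivalently,
\[
t(Z+\beta_i)\le ar_2^d\pm\lambda W^\pm(t).
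\]
This length is a bounded stopping time for the filtration of that path, enlarged by all the other paths. Optional stopping and (A1)--(A3) give
\[
\E\sum_it_i(Z+\beta_i)\le2anw^d+\lambda\,\E\sum_it_i\|\bar v_i\|_\infty\le(2a+o(1))N .
\]

\emph{The first term.} We may assume $h^*=h_i>0$ for some $i\in I$. Consider a level $z\in(0,h^*]$, and suppose that some $Y^\pm$ of cell $i$ never meets the line $zt$. Then level $z$ cannot be completed without cell $i$ being open. In that case $Z\ge z-\zeta$.

A Brownian motion with variance $\lambda^2$ and drift $\mu$, started at $x>0$, hits zero with probability $\exp(-2x\mu_+/\lambda^2)$. Multiplying over the independent paths of cell $i$ gives
\[
\Pr(Z<z-\zeta)\le e^{-2aV(z)/\lambda},\qquad
V(z)=\int\Bigl(|\bar v_i|-\frac{z+\beta_i}{\lambda}\Bigr)_+ .
\]
Splitting $|\bar v_i|$ at the height $(z+\beta_i)/\lambda$ shows that
\[
\|\phi_r*\bar v_i\|_\infty\le z+\beta_i+\phi_0r^{-d}V(z).
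\]
By \eqref{eq:bias}, (A2) and (A3),
\[
h^*+\beta_i=\max u_i\le b+z+\beta_i+\phi_0r^{-d}V(z),
\qquad b=r^\nu\sqrt{\theta\phi_0}+o(1).
\]
Consequently,
\[
\Pr(Z<z-\zeta)\le\exp\Bigl(-\frac{2ar^d}{\lambda\phi_0}(h^*-z-b)\Bigr).
\]
Integrating this tail, with the levels spaced by $\zeta$, gives
\[
\E(h^*-Z)_+\le b+2\zeta+\frac{\lambda\phi_0}{2ar^d}.
\]

\emph{Optimisation.} Proposition~\ref{prop:reduce} and \eqref{eq:split} now give
\[
C_{d,\nu}\le\inf_{a,r>0}\Bigl\{r^\nu\sqrt{\theta\phi_0}+\frac{\lambda\phi_0}{2ar^d}+2a\Bigr\}
=\sqrt{\phi_0}\,\inf_{r>0}\bigl\{\sqrt\theta\,r^\nu+2\sqrt\lambda\,r^{-d/2}\bigr\}.
\]
Since $\theta\nu=(1-\theta)d/2$, the weighted AM--GM inequality and its equality case evaluate the right side as
\[
\sqrt{\phi_0}\;\theta^{-\theta/2}\Bigl(\frac{2\sqrt\lambda}{1-\theta}\Bigr)^{1-\theta}
=A_{d,\nu}\Bigl(\frac{2\lambda}{\alpha}\Bigr)^{\alpha}.
\]
This proves Theorem~\ref{thm:constants}, and with it Theorem~\ref{thm:main}. \qed

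\section{Discussion and Open Problems}\label{sec:discussion}

\subsection{Summary}

The minimax regret of Mat\'ern bandits is asymptotic to $C_{d,\nu}S_T$. With the same kernel and noise parameters, a sphere, a flat torus, a hyperbolic surface and a square of equal area have minimax regrets whose ratios tend to one. In particular, there is no curvature term in the leading constant, a possibility raised in problem (O2) of \cite{dorn}.

\subsection{Open problems}

\paragraph*{(O1) The value of the constant}
We have proved that $C_{d,\nu}$ exists and have bounded it. We have not evaluated it for any $(d,\nu)$.

\paragraph*{(O2) An efficient optimal algorithm}
The algorithm behind Theorem~\ref{thm:constants} is explicit. The one in Section~\ref{sec:main} simulates a near-minimax algorithm at a much longer horizon. It is open whether a simple policy attains $C_{d,\nu}$.

\paragraph*{(O3) The second term}
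Our argument gives no two-sided rate of convergence. Curvature, or the boundary of a box, may enter at the next order, as they do in the heat-trace expansion.

\end{document}
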